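# Sharp rates for two-stage estimation in partially linear models with endogenous covariates and heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract**
Liu, Zhao and Yang (2021) select instruments by a robust regression of the outcome on the instruments, and then regress the outcome on first-stage fitted values. We determine the best rates available to any procedure of this form. We assume that the covariates and the regression function are bounded, the first-stage error has conditional mean zero, there are $o(n^{1/3})$ instruments, and the noise is independent and symmetric with tail index $\alpha<2$. The usual rates then hold with $n$ replaced by $n/v_n$, for an explicit sequence $v_n$. For $\alpha$-stable noise, $v_n$ is bounded if $\alpha<1$, has order $\log\log n$ if $\alpha=1$, and has order $(\log n/\log\log n)^{(\alpha-1)(2-\alpha)/\alpha}$ if $1<\alpha<2$. The lower bounds hold even for a known noise law, under a regularity condition that stable laws satisfy. A convex minimum distance method attains them without knowing the noise density. If a bounded confounder is allowed, the rates for the parametric and nonparametric components are minimax among all estimators. For dense coefficients, in a stated range of dimensions, the loss of two-stage estimation is polynomial in the dimension.

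**Keywords** Partially linear model · Instrumental variables · Minimax lower bound · Stable errors · Deconvolution

**Mathematics Subject Classification** 62G05 · 62G20 · 62C20

## 1 Introduction

Suppose that we observe $n$ independent copies of $(Y,X,Z,U)$ from the model

$$Y=X^T\beta+g(U)+\zeta+\varepsilon,\qquad X=\Gamma Z+e. \tag{1}$$

Here $X\in\mathbb R^p$ contains the covariates, $Z\in\mathbb R^q$ contains the instruments, and $g$ is an unknown smooth function. Both dimensions may grow with $n$. The first-stage error $e$ and the confounder $\zeta$ have mean zero given $(Z,U)$ and may be dependent. The noise $\varepsilon$ is symmetric and independent of all the other variables.

Liu et al. (2021) take the structural error to be symmetric and independent of $e$, as it is in (1) when $\zeta=0$. They identify instruments by a penalized least absolute deviation (LAD) regression of $Y$ on $Z$, whose target we take to be the reduced-form coefficient $\theta=\Gamma^T\beta$. They then fit a second LAD regression on the first-stage fitted values. For $\theta$, $\beta$ and an $r$ times differentiable $g$, they state the rates

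$$\sqrt{q/n},\qquad \sqrt{(p+n^{1/(2r+1)})/n},\qquad n^{-r/(2r+1)}.$$

No variance is assumed for $\varepsilon$, and robustness is their stated advantage over the least squares method of Lin et al. (2015).

In both regressions, however, the error contains $\varepsilon+e^T\beta$. The first term is centred by symmetry and the second by its mean. Their sum may have neither a variance nor conditional median zero. We ask how well any method can cope with such an error.

Call a procedure *outcome-only* if it is a function of $(Y_i,Z_i,U_i)_{i\le n}$. Call it *two-stage* if it may also use $\sum_iX_i$ and $\sum_iX_iZ_i^T$. The selection step of Liu et al. (2021) is outcome-only, and their final estimators are two-stage. This remains true for any choice of loss, penalty and tuning rule in their two regressions.

We have three results. First, under the conditions of Sect. 2, the optimal rates in these classes are the classical ones with $n$ replaced by $n/v_n$. For symmetric $\alpha$-stable noise,

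$$v_n\asymp\begin{cases}1,&0<\alpha<1,\\ \log\log n,&\alpha=1,\\ (\log n/\log\log n)^{(\alpha-1)(2-\alpha)/\alpha},&1<\alpha<2.\end{cases} \tag{2}$$

Thus the heaviest stable tails cost nothing in rate, and the hardest index is $\sqrt2$. Second, when $\zeta$ is allowed to be nonzero, no estimator of any kind improves these rates for $\beta$ and $g$. Third, if $\beta$ is bounded only in Euclidean norm and $\log^2n\le p=q\le n^{1/4}$, the optimal two-stage rate for $\beta$ is $p^{1-\alpha/4}/\sqrt n$.

Two-stage LAD goes back to Amemiya (1982) and Powell (1983), whose root-$n$ theory restricts the median of the reduced-form error. Without that restriction the problem is one of deconvolution. For known noise, Butucea and Comte (2009) and Pensky (2017) study linear functionals of the latent density. Pensky obtains the parametric rate for the mean when the noise has a variance, and her general bounds for supersmooth noise can leave logarithmic gaps. Diakonikolas et al. (2024) estimate a shift under the sum of a mean-zero error of bounded variance and an arbitrary noise with an atom, using a sample size exponential in the inverse accuracy. Their assumptions and ours are not nested. To our knowledge, (2) is new even for estimating the mean of a bounded variable under known stable noise.

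Several of our tools are borrowed. Removing an unknown symmetric noise through the phase of the characteristic function is the idea of Delaigle and Hall (2016); see also Nghiem et al. (2020). The three regimes in (2) reflect those of the Markov–Bernstein inequalities for exponential weights (Nevai and Totik 1986; Levin and Lubinsky 1987). We prove the localized estimates we need directly, using repeated convolutions of uniform laws as in Hörmander (1983, Sect. 1.3). Building least favourable mixing laws from polynomials is also standard; see Cai and Low (2011).

Section 2 treats instrument identification, and Sect. 3 treats $\beta$ and $g$. Section 4 describes the computation, and Sect. 5 gives examples. All proofs are in the Appendix.

## 2 Limits of instrumental variable identification

Fix $B\ge10$, $b>0$, an integer $r\ge2$, $\alpha\in(0,2)$ and $\gamma\in(0,\infty]$. We read $|x|^\infty$ as $0$ for $|x|<1$ and as $\infty$ otherwise. The conditions are as follows.

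(C1) $U$ is uniform on $[0,1]$ and independent of $Z$. The function $g$ has $r$ continuous derivatives, and $|g^{(r)}|\le B$.

(C2) $EZ=0$, $E(e|Z,U)=0$ and $E(\zeta|Z,U)=0$. The eigenvalues of $E(ZZ^T)$ and $\Gamma\Gamma^T$ lie in $[1/B,B]$.

(C3) The variables $g(U)$ and $\zeta$, and all coordinates of $X$ and $Z$, are at most $B$ in absolute value.

(C4) $|X^T\beta|\le B$.

(C5) $2\le p\le q$ and $q^3/n\to0$.

(C6) The noise $\varepsilon$ is symmetric and independent of $(X,Z,U,\zeta)$. For all $x>0$ and all $t$, its tail and characteristic function $\varphi$ satisfy
$$P(|\varepsilon|>x)\le(b/x)^\alpha,\qquad |\varphi(t)|\ge\tfrac12e^{-|bt|^\gamma}.$$

The lower bounds need one more condition, which says that the indices $\alpha$ and $\gamma$ are exact.

(C7) The law of $\varepsilon$ has density $f_0*f_0$, where $f_0$ is a symmetric density with $f_0(x)\ge c_0(1+|x|)^{-1-\alpha}$. With $m=\lceil\alpha\rceil$, the characteristic function $\varphi_0$ of $f_0$ has a locally absolutely continuous derivative of order $m-1$, and almost everywhere
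$$\sum_{j=0}^{m-1}|\varphi_0^{(j)}(t)|+|t\varphi_0^{(m)}(t)|\le C_0e^{-|c_0t|^\gamma}.$$
Here $c_0$ and $C_0$ are positive constants.

Stable laws satisfy (C6) and (C7) with $\gamma=\alpha$, and Sect. 5 gives a law for every pair $(\alpha,\gamma)$. When $\gamma=\infty$, the bound on $\varphi$ in (C6) follows from the tail bound after enlarging $b$; see (8). That case therefore assumes only symmetry and a tail bound for the noise law. Define

$$K_n=\frac{\log n}{\log\log n},\qquad R_n=\sum_{1\le j\le K_n}j^{-1/\gamma},\qquad v_n=R_n^{2-\alpha}. \tag{3}$$

Write $S_i=Y_i-\varepsilon_i$ and $S=(S_1,\dots,S_n)^T$, so that $|S_i|\le M:=3B$. If $S$ were observed, least squares would apply. We therefore construct an estimator of an arbitrary linear statistic $w^TS$.

Put $R=R_n$ and $\omega(t)=R^2(1+R|t|)^{-3}$. For a probability vector $w$ and a probability measure $\mu$ on $[-M,M]$, let

$$Q_w(\mu)=\int\Big|\sum_{i=1}^nw_i\int\sin\{t(Y_i-x)\}\,d\mu(x)\Big|\,\omega(t)\,dt. \tag{4}$$

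This measures the asymmetry that remains after subtracting an independent draw from $\mu$. Let $\widehat\mu$ minimize $Q_w$ to within $n^{-1/2}$, and let $L(w)$ be the mean of $\widehat\mu$. For a general $w$ with positive and negative parts $w^\pm$, put

$$L(w)=\|w^+\|_1L(w^+/\|w^+\|_1)-\|w^-\|_1L(w^-/\|w^-\|_1),$$

omitting any zero part. We apply $L$ to a matrix row by row.

Let $\mathbf Z$ be the $n\times q$ matrix of instruments centred at their sample means. Put $A=(\mathbf Z^T\mathbf Z)^{-1}\mathbf Z^T$ and $\widehat\theta=L(A)$. Inverses of singular matrices are read as zero.

All upper bounds below are uniform over the models allowed by the stated conditions. In the lower bounds, the law of $\varepsilon$ is fixed and may be known. We say that a class of estimators *cannot improve* a rate $\delta_n$ if there is $c>0$ such that, for all large $n$, every estimator in the class has error at least $c\delta_n$ with probability at least $1/8$ in some model.

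**Theorem 1** *Under (C1)–(C6), the outcome-only estimator $\widehat\theta$ satisfies*
$$\|\widehat\theta-\theta\|=O_p\big(\sqrt{qv_n/n}\big).$$
*If (C7) also holds, outcome-only estimators cannot improve this rate, even when $\zeta=0$.*

Next consider the set $\mathscr A=\{k:\theta_k\ne0\}$ that the auxiliary regression seeks. Put $\lambda_n=\sqrt{v_n\log q/n}$.

**Theorem 2** *Suppose that (C1)–(C6) hold and $q\to\infty$.*

*(i) For a sufficiently large constant $C$, the set $\{k:|\widehat\theta_k|>C\lambda_n\}$ equals $\mathscr A$ with probability tending to one, provided that $\min_{k\in\mathscr A}|\theta_k|>2C\lambda_n$.*

*(ii) If (C7) also holds, there is $c>0$ such that, for all large $n$, every outcome-only rule fails to recover $\mathscr A$ with probability at least $1/2$ in some model with $\zeta=0$ and $\min_{k\in\mathscr A}|\theta_k|\ge c\lambda_n$.*

**Remark 1** Lemma 2 with equal weights and Lemma 4 with constant vectors also settle the underlying scalar problem. Fix $M\ge2$ and a noise law satisfying (C6) and (C7). The minimax rate for the mean of a distribution on $[-M,M]$, observed with this additive noise, is $\sqrt{v_n/n}$.

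## 3 Limits of estimation for model parameters

Let $\mathbf X$ be the $n\times p$ covariate matrix and $\widehat\Gamma=(A\mathbf X)^T$. Define

$$\widehat\beta=L(A_\beta),\qquad A_\beta=(\widehat\Gamma\widehat\Gamma^T)^{-1}\widehat\Gamma A.$$

This is a two-stage estimator.

**Theorem 3** *Under (C1)–(C6),*
$$\|\widehat\beta-\beta\|=O_p\big(\sqrt{pv_n/n}\big).$$
*If (C7) also holds, then*

*(i) two-stage estimators cannot improve this rate, even when $\zeta=0$;*

*(ii) when $\zeta$ may be nonzero, the class of all estimators cannot improve it.*

To estimate $g$, divide $[0,1]$ into $J=\lceil(n/v_n)^{1/(2r+1)}\rceil$ equal intervals. Let $\mathbf b(u)$ be the orthonormal basis formed by the Legendre polynomials of degree less than $r$ on each interval. Let $\mathbf B$ have rows $\mathbf b(U_i)^T$, and put
$$\widehat g(u)=\mathbf b(u)^TL\{(\mathbf B^T\mathbf B)^{-1}\mathbf B^T\}.$$

**Theorem 4** *Under (C1)–(C6),*
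$$\|\widehat g-g\|_{L^2}=O_p\big((v_n/n)^{r/(2r+1)}\big).$$
*If (C7) also holds, statements (i) and (ii) of Theorem 3 hold for this rate.*

**Remark 2** For stable noise with $1<\alpha<2$, the models with $\zeta=0$ used in these lower bounds satisfy conditions C1, C2 and C4–C6 of Liu et al. (2021). They also have $E(\varepsilon|Z,U)=0$ and $\varepsilon$ independent of $e$. Hence the rates in their Theorems 1 and 4, and in their Theorem 3 when $p\ge n^{1/5}$, cannot hold uniformly under those conditions. No change of loss or penalty restores them. When $\zeta=0$ the covariates are exogenous, and we claim no lower bound there for estimators that use the individual $X_i$.

Condition (C4) holds if $\|\beta\|_1\le1$. For dense coefficients, the following replacement is more natural. It still bounds the variance of $X^T\beta$.

(C4′) $\|\beta\|\le B$, and the eigenvalues of $E(ee^T|Z,U)$ are at most $B$.

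**Theorem 5** *Suppose that (C1)–(C3), (C4′) and (C6) hold, and that $\log^2n\le p=q\le n^{1/4}$. Compute $\widehat\beta$ with $M=B^2\sqrt p+2B$ and $R=\sqrt p$. Then*
$$\|\widehat\beta-\beta\|=O_p\big(p^{1-\alpha/4}/\sqrt n\big).$$
*If (C7) also holds, two-stage estimators cannot improve this rate, even when $\zeta=0$.*

## 4 Algorithm

The criterion (4) is convex in $\mu$. Since $\int|t|\omega(t)dt=1$, moving every point of $\mu$ by at most $\delta$ changes $Q_w$ by at most $\delta$. It therefore suffices to take a grid $(x_l)$ of mesh at most $n^{-1/2}$ in $[-M,M]$ and minimize

$$\int\Big|\sum_l\mu_l\sum_iw_i\sin\{t(Y_i-x_l)\}\Big|\,\omega(t)\,dt$$

over probability vectors $(\mu_l)$, to within $n^{-1/2}/2$. This is a constrained LAD problem in the frequency domain. The full procedure has two steps.

*Step 1.* Compute the least squares weight matrices of Sects. 2 and 3.

*Step 2.* Solve this problem for the positive and negative parts of each row.

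The estimators $\widehat\theta$ and $\widehat\beta$ require only $B$ and $\gamma$. The choice of $J$ also uses $\alpha$ and $r$, and the selection threshold uses $\alpha$ and $b$. We do not address adaptation to these constants.

## 5 Examples

**Example 1 (stable noise).** Let $\varphi(t)=e^{-|t|^\alpha}$ and $\varphi_0(t)=e^{-|t|^\alpha/2}$. A symmetric stable density is bounded above and below by multiples of $(1+|x|)^{-1-\alpha}$ (Zolotarev 1986). Differentiating $\varphi_0$ shows that (C6) and (C7) hold with $\gamma=\alpha$ and $b$ large. Then (3) gives (2).

**Example 2 (arbitrary indices).** Let $u(t)=\exp\{-(1+t^2)^{\gamma/2}\}$ for finite $\gamma$. For $\gamma=\infty$, let $u$ be a nonzero, smooth, even, nonnegative function of compact support. Put
$$\varphi_0(t)=\frac{(u*u)(t)}{(u*u)(0)}\cdot\frac1{1+|t|^\alpha}.$$
The first factor is the characteristic function of a Schwartz density. The second is that of a stable variable multiplied by the $1/\alpha$ power of an independent standard exponential variable. Example 1 thus gives the density and tail bounds.

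Each derivative of $u*u$ is at most $Ce^{-|ct|^\gamma}$ in absolute value. For finite $\gamma$ we also have $u*u\ge ce^{-C|t|^\gamma}$. So (C6) and (C7) hold for large $b$. In particular, under symmetry and a tail bound alone, the worst case is exactly $v_n\asymp(\log n/\log\log n)^{2-\alpha}$.

**Example 3 (LAD has the wrong target).** Let $Z_1,Z_2,Z_3$ be independent random signs. Independently, let $\eta$ equal $-1$ with probability $2/3$ and $2$ with probability $1/3$. Take $X=(Z_1+Z_3\eta,Z_2)^T$, $\beta=(1,1)^T$, $g=\zeta=0$, and stable noise with distribution function $F$. Then $\theta=(1,1,0)^T$.

Strict concavity of $F$ on $[0,\infty)$ gives
$$P(\eta+\varepsilon\le0)=\tfrac23F(1)+\tfrac13\{1-F(2)\}>\tfrac12 .$$
So the median $m_0$ of $\eta+\varepsilon$ is nonzero. The conditional median of $Y$ is $Z_1+Z_2+m_0Z_3$, and the population LAD regression selects the irrelevant instrument $Z_3$.

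## Appendix. Proof of theorems

The constants $c$ and $C$ depend only on the constants in the conditions, and $n$ is large. For a finite measure $\mu$, write $\mu^*(t)=\int e^{itx}d\mu(x)$ and let $\|\mu\|$ be its total variation norm. Write $\mathrm{TV}(P,P')=\|P-P'\|/2$ and $\operatorname{sinc}x=\sin x/x$. Lemmas 1 and 2 give the upper bounds, and Lemmas 3 and 4 give the lower bounds.

**Lemma 1** *Let $M$ be fixed and $R=R_n$, or let $M$ and $R$ be as in Theorem 5. If $\nu$ is a probability measure on $[-2M,2M]$ and $H=\operatorname{Im}\nu^*$, then*
$$\Big|\int x\,d\nu\Big|\le C\int|H(t)|e^{-|bt|^\gamma}\omega(t)\,dt+Cn^{-1/2}.$$

*Proof* If $\gamma\le1$, or in the setting of Theorem 5, put $N=\lceil\log n\rceil$. Call this the first case. Otherwise put $N=\lceil2K_n/(1-1/\gamma)\rceil$.

Let $t_j=j^{1/\gamma}/b$ and $T=t_N$. Let $k$ be the convolution of the uniform laws on $[-8e/t_j,8e/t_j]$ for $j\le N$. In every case its support has radius at most $CR$. The $j$th factor of $k^*(t)$ has modulus at most $\min\{1,t_j/(8e|t|)\}$. Hence

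$$|k^*(t)|\le e^{1-|bt|^\gamma}\quad(|t|<T),\qquad |k^*(t)|\le\Big(\frac{T}{8e|t|}\Big)^N\quad(|t|\ge T). \tag{5}$$

Fix a smooth odd function $\chi$ of compact support with $\chi(x)=x$ on $[-1,1]$. Then $\chi(x)=\int\sin(tx)\lambda(t)dt$ for a Schwartz function $\lambda$. Take $\varrho=CR$ larger than $2M$ plus the support radius of $k$. Since $k$ is symmetric, the convolution of $\varrho\chi(\cdot/\varrho)$ with $k$ equals $x$ on $[-2M,2M]$. Therefore

$$\Big|\int x\,d\nu\Big|=\Big|\int H(t)\varrho^2\lambda(\varrho t)k^*(t)\,dt\Big|\le C\int|Hk^*|\,\omega. \tag{6}$$

By (5), the part over $|t|<T$ has the required form. In the first case the rest is at most $Ce^{-N}\int\omega\le CR/n$, and the proof is complete.

In the second case, let $P$ be the Taylor polynomial of $H$ at zero of degree $N-1$. Then $|H(t)-P(t)|\le\eta(|t|/T)^N$, where
$$\eta=\frac{(2MT)^N}{N!}\le\big(2eMN^{1/\gamma-1}/b\big)^N=n^{-2+o(1)}.$$
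A polynomial of degree at most $N$ satisfies the Nikolskii and Chebyshev inequalities
$$\max_{[-T,T]}|P|\le\frac{(N+1)^2}{T}\int_{-T}^T|P|,\qquad |P(t)|\le(2|t|/T)^N\max_{[-T,T]}|P|\quad(|t|\ge T);$$
see DeVore and Lorentz (1993). Since $(N+1)^2\le4^N$, for $|t|\ge T$ we obtain
$$|H(t)|\le(8|t|/T)^N\Big(T^{-1}\int_{-T}^T|H|+3\eta\Big).$$
Also $e^{-N}\le e^{-|bs|^\gamma}$ for $|s|<T$. So (5) gives
$$|H(t)k^*(t)|\le T^{-1}\int_{-T}^T|H(s)|e^{-|bs|^\gamma}ds+3\eta\qquad(|t|\ge T).$$
Finally, $\int_{|t|\ge T}\omega=R(1+RT)^{-2}\le\min\{R,CT\omega(T)\}$, and $\omega(T)\le\omega(s)$ for $|s|\le T$. This bounds the rest of (6) as required. □

**Lemma 2** *Assume (C6) and $|S_i|\le M$, with $M$ and $R$ as in Lemma 1. Put $v=R^{2-\alpha}$. Condition on $(X_i,Z_i,U_i,\zeta_i)_{i\le n}$, and let $w$ be a function of these variables. Then*
$$E|L(w)-w^TS|^2\le Cv\|w\|^2,$$
*and for every $s\ge2$,*
$$\{E|L(w)-w^TS|^s\}^{1/s}\le C\big(\sqrt{sv}\,\|w\|+sR\|w\|_\infty\big).$$

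*Proof* It suffices to treat a probability vector $w$, for which $\|w\|\ge n^{-1/2}$. Put $\mu=\sum_jw_j\delta_{S_j}$ and
$$\Delta(t)=\sum_jw_je^{itY_j}-\varphi(t)\mu^*(t)=\sum_jw_je^{itS_j}\{e^{it\varepsilon_j}-\varphi(t)\}.$$
For any candidate $\mu'$,
$$Q_w(\mu')=\int\big|\operatorname{Im}\{(\varphi\mu^*+\Delta)\overline{\mu'^*}\}\big|\,\omega.$$
Since $\varphi$ is real, $Q_w(\mu)\le\int|\Delta|\omega$.

Let $\nu$ be the law of the difference of independent draws from $\mu$ and $\widehat\mu$. Then $\nu^*=\mu^*\overline{\widehat\mu^*}$, so
$$\int|\varphi|\,|\operatorname{Im}\nu^*|\,\omega\le Q_w(\widehat\mu)+\int|\Delta|\omega\le2\int|\Delta|\omega+n^{-1/2}.$$
Lemma 1 and (C6) now give

$$|L(w)-w^TS|\le C\int|\Delta|\omega+Cn^{-1/2}. \tag{7}$$

The tail bound implies

$$1-\varphi(t)\le E\min(2,t^2\varepsilon^2/2)=\int_0^{2/|t|}t^2xP(|\varepsilon|>x)\,dx\le C|t|^\alpha. \tag{8}$$

Thus $E|\Delta(t)|^2=\|w\|^2\{1-\varphi(t)^2\}\le C\|w\|^2|t|^\alpha$. The summands of $\Delta(t)$ are independent, centred and bounded by $2\|w\|_\infty$. Bernstein's inequality (Boucheron et al. 2013) therefore gives
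$$\{E|\Delta(t)|^s\}^{1/s}\le C\big(\sqrt s\,\|w\|\,|t|^{\alpha/2}+s\|w\|_\infty\big).$$
Apply Minkowski's inequality in (7), using $\int|t|^{\alpha/2}\omega=CR^{1-\alpha/2}$ and $\int\omega=R$. □

For the lower bounds we need a perturbation that changes a mean but is nearly erased by the noise. For a signed measure $h$, put
$$I(h)=\int(f_0*h)(x)^2(1+|x|)^{1+\alpha}dx.$$

**Lemma 3** *Assume (C7).*

*(a) For each $\rho\ge1$ there is an odd signed measure $h$ on $[-\rho,\rho]$ with $\int x\,dh=1$, $\|h\|=2/\rho$ and $I(h)\le C\rho^{\alpha-2}$.*

*(b) There is an odd signed measure $h$ on $[-1,1]$ with $\int x\,dh=1$, $\|h\|\le n^{1/20}$ and $I(h)\le C/v_n$.*

*Proof* We begin with a sufficient condition. Suppose that $h^*(t)=it\Phi(t)$ with $\Phi(0)=1$, and that for some $\rho\ge1$,

$$|\Phi^{(j)}(t)|\,e^{-|c_0t|^\gamma}\le C\rho^j(1+\rho|t|)^{-2},\qquad j=0,1,2. \tag{9}$$

Then $\int x\,dh=1$. Put $F=\varphi_0h^*$. By (C7) and Leibniz's rule,
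$$|F(t)|\le\frac{C\rho^{-1}}{1+\rho|t|},\qquad |F^{(m)}(t)|\le\frac{C\rho^{m-1}}{1+\rho|t|}.$$
In the term containing $\varphi_0^{(m)}$, the factor $t$ needed in (C7) is supplied by $h^*$. Since $1+\alpha\le2m$, Plancherel's identity gives

$$I(h)\le C\rho^{1+\alpha}\big(\|F\|_{L^2}^2+\rho^{-2m}\|F^{(m)}\|_{L^2}^2\big)\le C\rho^{\alpha-2}. \tag{10}$$

For (a), take minus the derivative of the triangular density on $[-\rho,\rho]$. Here $\Phi(t)=\operatorname{sinc}^2(\rho t/2)$, which satisfies (9). The choice $\rho=1$ also proves (b) when $\gamma<1$.

For $\gamma\ge1$, we use a polynomial that imitates a translation by $\rho$. Put $N=\lfloor K_n/100\rfloor$ and define
$$\Psi(t)=\prod_{j=1}^N\Big(1+\frac{ic_0t}{\pi j}\Big),\qquad \rho=\frac{c_0}{\pi}\sum_{j=1}^N\frac1j\qquad(\gamma=1),$$
$$\Psi(t)=\sum_{j=0}^N\frac{(i\rho t)^j}{j!},\qquad \rho=\frac{c_0}{4e}N^{1-1/\gamma}\qquad(\gamma>1).$$
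In both cases $\Psi(0)=1$, $\Psi'(0)=i\rho$ and $\rho\asymp R_n\to\infty$. With $G(t)=\exp(|c_0t|^\gamma/2)$, we claim that

$$|\Psi^{(j)}(t)|\le2\rho^jG(t),\qquad 0\le j\le3. \tag{11}$$

For $\gamma=1$, each factor has modulus at least one, so $|\Psi^{(j)}|\le\rho^j|\Psi|$. Euler's product gives $|\Psi(t)|^2\le\sinh(c_0t)/(c_0t)\le e^{|c_0t|}$.

For $\gamma>1$, put $l=N-j+1\ge N/2$. Taylor's formula for $e^{i\rho t}$ gives
$$\rho^{-j}|\Psi^{(j)}(t)|\le1+\frac{(\rho|t|)^l}{l!}\le1+\big(|c_0t/2|\,l^{-1/\gamma}\big)^l.$$
For finite $\gamma$, the last term equals $(y/l)^{l/\gamma}$ with $y=|c_0t/2|^\gamma$, and so is at most $e^y\le G(t)$. For $\gamma=\infty$ it is at most one on $|c_0t|<1$. This proves (11).

Now let
$$D(t)=\frac{\Psi(t)-1}{i\rho t}=\frac1{i\rho}\int_0^1\Psi'(ut)\,du.$$
Use the integral when $\rho|t|\le1$ and the quotient otherwise. Then (11) gives
$$|D^{(j)}(t)|\le C\rho^jG(t)/(1+\rho|t|),\qquad j\le2.$$
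Put $\Phi(t)=D(t)^2\operatorname{sinc}^{2N}\{t/(2N)\}$. The second factor is the characteristic function of a law on $[-1,1]$, so all its derivatives are bounded by one. Hence (9) holds.

It remains to identify the measure. The function
$$it\operatorname{sinc}\{t/(2N)\}=N\big(e^{it/(2N)}-e^{-it/(2N)}\big)$$
is the transform of a real measure of norm $2N$. So for $l\le2N$, the function $(it)^l\operatorname{sinc}^{2N}\{t/(2N)\}$ is the transform of a real measure on $[-1,1]$ of norm at most $(2N)^l$. Moreover, $itD(t)^2$ is a polynomial in $z=it$ of degree $2N-1$ with nonnegative coefficients. Thus $it\Phi=h^*$ for a real measure $h$ on $[-1,1]$, whose norm is at most the value of this polynomial at $z=2N$. As $\rho\le CN$,
$$\|h\|\le(1+2N\rho)^{2N}\le\exp\{(4+o(1))N\log N\}=n^{1/25+o(1)}.$$
By (10), $I(h)\le C/v_n$. Finally, replace $h$ by its odd part. This preserves the first moment and increases neither $\|h\|$ nor $I(h)$, because $f_0$ is symmetric. □

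Take $h$ from Lemma 3, with support in $[-\ell,\ell]$ and $I(h)\le C/v$. Thus $(\ell,v)=(\rho,\rho^{2-\alpha})$ in part (a) and $(\ell,v)=(1,v_n)$ in part (b). Put $\Lambda=\ell^2\|h\|\ge1$. For real $x$ with $|x|\le1/\Lambda$, the measure
$$\pi_x=(1-\ell^{-2})\delta_0+|h|/\Lambda+xh$$
is a probability measure with mean $x$ and second moment at most one.

For $a\in\mathbb R^n$ with $\|a\|_\infty\le1/\Lambda$, draw $W_i\sim\pi_{a_i}$, and draw $\xi_i$ from the density $\cos^2(\pi x/2)$ on $[-1,1]$. All draws are independent of each other and of the noise. Set

$$V_i=W_i-a_i+\xi_i. \tag{12}$$

Then $EV_i=0$, $EV_i^2\le2$ and $|V_i|\le\ell+2$. For a fixed $n\times(q+1)$ matrix $\widetilde{\mathbf Z}$, let $P_a$ be the joint law of
$$\big(a+V+\varepsilon,\ \widetilde{\mathbf Z}^TV\big).$$
The second component represents what the first stage reveals.

**Lemma 4** *Assume (C7). For two such vectors $a$ and $a'$, the Kullback–Leibler divergence between the laws of the first component is at most $C\|a-a'\|^2/v$. Moreover,*

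$$\mathrm{TV}(P_a,P_{a'})\le C\|a-a'\|/\sqrt v+C\sqrt{q\Lambda\|a-a'\|_\infty}. \tag{13}$$

*Proof* Write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$ with independent terms of density $f_0$. Put $O_i=W_i+\varepsilon_i'$, which has density $p_{a_i}=f_0*\pi_{a_i}$. Since $\pi_x[-2,2]\ge3/4$, we have $p_x(y)\ge c(1+|y|)^{-1-\alpha}$. Therefore

$$\int(p_x-p_{x'})^2/p_{x'}\le C(x-x')^2I(h)\le C(x-x')^2/v. \tag{14}$$

The first component is $O+\xi+\varepsilon''$. The first assertion follows from (14), additivity and data processing.

For (13), generate $(O,W)$ under $a$. Given $O_i$, draw $W_i'$ from the conditional law that $W_i$ would have under $a_i'$. Couple it maximally with $W_i$ given $O_i$, independently over $i$. Let $\widetilde P$ be the law of
$$\big(O+\xi+\varepsilon'',\ \widetilde{\mathbf Z}^T(W'-a'+\xi)\big).$$
The laws $\widetilde P$ and $P_{a'}$ arise by applying the same Markov kernel to the two laws of $O$. By (14) and Pinsker's inequality,
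$$\mathrm{TV}(\widetilde P,P_{a'})\le C\|a-a'\|/\sqrt v.$$

Put $d=(W'-a')-(W-a)$, and let $\Pi$ be the orthogonal projection onto the column space of $\widetilde{\mathbf Z}$. The observation under $\widetilde P$ is obtained from that under $P_a$ by replacing $(\xi,\varepsilon'')$ with $(\xi+\Pi d,\varepsilon''-\Pi d)$.

The densities of $\xi_i$ and $\varepsilon_i''$ have finite Fisher information. For $f_0$, this follows from (C7) and Plancherel's identity:
$$\int f_0'^2/f_0\le C\big(\|t\varphi_0\|_{L^2}^2+\|(t\varphi_0)^{(m)}\|_{L^2}^2\big)<\infty.$$
A shift of one coordinate by $u$ thus has squared Hellinger distance at most $Cu^2$. Conditioning on $(O,W,W')$ and summing over coordinates gives
$$\mathrm{TV}(P_a,\widetilde P)\le CE\|\Pi d\|.$$

The $d_i$ are independent. Let $m_i(y)$ be the conditional mean of $W_i$ given $O_i=y$ under $a_i'$. Then $\int m_i^2p_{a_i'}\le1$. By (14) and the Cauchy–Schwarz inequality,
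$$|Ed_i|=\Big|\int m_i(p_{a_i}-p_{a_i'})\Big|\le C|a_i-a_i'|/\sqrt v.$$
By maximality, $P(W_i\ne W_i')$ is the total variation distance between the laws of $(O_i,W_i)$ and $(O_i,W_i')$. Comparing both with the joint law under $a_i'$ gives
$$P(W_i\ne W_i')\le\mathrm{TV}(\pi_{a_i},\pi_{a_i'})+\mathrm{TV}(p_{a_i},p_{a_i'})\le|a_i-a_i'|\,\|h\|.$$
Hence $\operatorname{Var}(d_i)\le4\Lambda|a_i-a_i'|$, and
$$E\|\Pi d\|^2\le\|Ed\|^2+\sum_i\Pi_{ii}\operatorname{Var}(d_i)\le C\|a-a'\|^2/v+4(q+1)\Lambda\|a-a'\|_\infty.$$
This proves (13). □

We use Assouad's lemma in the following form (Tsybakov 2009, Theorem 2.12). Suppose that laws indexed by $\sigma\in\{-1,1\}^N$ have total variation distance at most $1/2$ whenever the indices differ in one sign. Then every estimator of $\sigma$ has expected Hamming error at least $N/4$ at some $\sigma$. At that $\sigma$ it makes at least $N/8$ errors with probability at least $1/8$.

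**Proof of Theorem 1** *Upper bound.* By (C3) and (C5),
$$\|\mathbf Z^T\mathbf Z/n-E(ZZ^T)\|_F=O_p(q/\sqrt n)=o_p(1).$$
So, with probability tending to one,

$$AA^T\preceq(2B/n)I,\qquad \max_{k,i}|A_{ki}|\le C\sqrt q/n. \tag{15}$$

We work on this event. Since $E(S_i|Z_i)=Z_i^T\theta+Eg(U)$ and $A$ annihilates constants, $AS-\theta$ equals $A$ times the vector with entries $S_i-E(S_i|Z_i)$. Given the instruments, these entries are independent, centred and bounded. Hence $\|AS-\theta\|=O_p(\sqrt{q/n})$. Lemma 2 and (15) give $\|\widehat\theta-AS\|=O_p(\sqrt{qv_n/n})$.

*Lower bound.* Let $Z$ have independent random signs as coordinates, and let $\zeta=0$. For $\theta=\theta^\circ+\Delta$ with $\theta_1=1$, define

$$X_1=Z_1+\sum_{k>p}\theta_kZ_k+V,\qquad X_j=Z_j\ \ (2\le j\le p),\qquad \beta=(1,\theta_2,\dots,\theta_p)^T. \tag{16}$$

Generate $V_i$ by (12), with $h$ from Lemma 3(b) and $a_i=Z_i^T\Delta+g(U_i)$. Then $\Gamma^T\beta=\theta$, $E(V|Z,U)=0$, $|V|\le3$, and
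$$Y_i-Z_i^T\theta^\circ=a_i+V_i+\varepsilon_i.$$
Conditions (C2)–(C4) hold if $\sum_{k\ge2}|\theta_k|\le2$ and $|g|\le B$. The law of $(Z,U)$ is the same in all these models, so we apply Lemma 4 given the design and then average.

Take $g=0$, $\theta^\circ=(1,1/q,\dots,1/q)^T$ and $\Delta_k=\tau\sigma_k$ for $k\ge2$, where $\tau=c\sqrt{v_n/n}$. Since $\Lambda\le n^{1/20}$, $q\le n^{1/3}$ and $v_n\le\log^2n$, we have $q\Lambda\tau\to0$. In particular, $\|a\|_\infty\le1/\Lambda$.

Neighbouring sign vectors give $\|a-a'\|=2\tau\sqrt n$ and $\|a-a'\|_\infty=2\tau$. The bound (13) is therefore $Cc+o(1)$, which is below $1/2$ for small $c$. Any estimate $\widetilde\theta$ yields an estimate of $\sigma$ through the signs of $\widetilde\theta_k-\theta_k^\circ$, and each wrong sign contributes at least $\tau^2$ to the squared error. Assouad's lemma gives error at least $\tau\sqrt{(q-1)/8}$ with probability at least $1/8$. □

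**Proof of Theorem 2** (i) Apply Lemma 2 with $s=\lceil2\log q\rceil$ to each row of $A$. By (15), the term $sR_n\|w\|_\infty$ is $o(n^{-1/2})$. Markov's inequality and a union bound give $\|\widehat\theta-AS\|_\infty\le C\lambda_n$ with probability tending to one. Hoeffding's inequality gives the same bound for $\|AS-\theta\|_\infty$. This proves (i).

(ii) Use (16) with $g=0$ and $\theta^\circ=(1,0,\dots,0)^T$. For each $k=2,\dots,q$, let $\Delta$ have the single nonzero entry $\Delta_k=c\lambda_n$. These $q-1$ models have different sets $\mathscr A$. By Lemma 4, their outcome-only data have pairwise Kullback–Leibler divergence at most $Cc^2\log q$. By Fano's inequality, the largest error probability is at least
$$1-\frac{Cc^2\log q+\log2}{\log(q-1)},$$
which exceeds $1/2$ for small $c$ and large $n$. □

**Proof of Theorem 3** *Upper bound.* Each coordinate $e_j=X_j-E(X_j|Z)$ is bounded by $2B$. So (15) gives $\|\widehat\Gamma-\Gamma\|_F=O_p(\sqrt{pq/n})=o_p(1)$, and hence $\|A_\beta\|_F^2=O_p(p/n)$. By Lemma 2,
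$$\|\widehat\beta-A_\beta S\|=O_p\big(\sqrt{pv_n/n}\big).$$

Put $\eta_i=g(U_i)-Eg(U)+\zeta_i$. These variables are bounded, and they are independent and centred given the instruments. Since $A_\beta\mathbf X=I$ with probability tending to one, on that event
$$A_\beta S-\beta=(\widehat\Gamma\widehat\Gamma^T)^{-1}\{\Gamma A\eta+(\widehat\Gamma-\Gamma)A\eta\}.$$
The first term in braces is $O_p(\sqrt{p/n})$. The second is $O_p(\sqrt{pq/n}\sqrt{q/n})=o_p(\sqrt{p/n})$. This proves the upper bound.

*Lower bound (i).* Use the models from the proof of Theorem 1, but set $\Delta_k=0$ for $k>p$. Then $\Gamma$ does not depend on $\sigma$. Let $\widetilde{\mathbf Z}$ have rows $(1,Z_i^T)$. Both $\sum_iX_i$ and $\sum_iX_iZ_i^T$ are known functions of the design and $\widetilde{\mathbf Z}^TV$. So (13) covers all the data available to a two-stage estimator. Assouad's lemma gives error at least $\tau\sqrt{(p-1)/8}$ with probability at least $1/8$.

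*Lower bound (ii).* In the same models, replace $V$ in $X_1$ by an independent random sign $V_0$, and put $\zeta=V-V_0$. The conditions still hold and $Y$ is unchanged. Given the design, $X$ is now independent of $Y$, with a law that does not depend on $\sigma$. The same testing bound therefore applies to the full data. □

**Proof of Theorem 4** *Upper bound.* By (C1) and (C2), $E(S_i|U_i)=g(U_i)$. The matrix $\mathbf B^T\mathbf B/n$ is block diagonal, and
$$E\|\mathbf B^T\mathbf B/n-I\|_F^2\le CJ^2/n\to0.$$
By Taylor's formula, $g$ is uniformly within $CJ^{-r}$ of the span of $\mathbf b$. The least squares fit to $S$ therefore has squared $L^2$ error $O_p(J/n+J^{-2r})$. Its weight matrix has squared Frobenius norm $O_p(J/n)$, so Lemma 2 adds $O_p(v_nJ/n)$. The choice of $J$ gives the stated rate.

*Lower bounds.* Use (16) with $\theta=\theta^\circ=(1,1/q,\dots,1/q)^T$ and
$$g_\sigma(u)=cJ^{-r}\sum_{j=1}^J\sigma_j\psi(Ju-j+1),$$
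where $\psi\ne0$ is smooth and supported in $(0,1)$. Conditions (C1) and (C3) hold for small $c$. Since $r\ge2$, we have $\|a\|_\infty\le C(v_n/n)^{2/5}\le1/\Lambda$. For neighbouring sign vectors,
$$E\|a-a'\|^2\le Cc^2nJ^{-2r-1}\le Cc^2v_n,$$
$$q\Lambda\|a-a'\|_\infty\le Cn^{1/3+1/20-2/5}v_n^{2/5}\to0.$$
So the average of (13) is below $1/2$ for small $c$.

Estimate $\sigma_j$ by the sign of the inner product of the given estimator with the $j$th bump. Each wrong sign contributes at least $c^2\|\psi\|_{L^2}^2J^{-2r-1}$ to the squared error. Assouad's lemma proves (i). The substitution $\zeta=V-V_0$ from the preceding proof gives (ii). □

**Proof of Theorem 5** *Upper bound.* Conditions (C3) and (C4′) give $|S_i|\le M$. The upper bound in Theorem 3 used (C4) only through Lemma 2. That lemma now applies with $v=p^{1-\alpha/2}$, which gives the rate $\sqrt{pv/n}=p^{1-\alpha/4}/\sqrt n$.

*Lower bound.* Take $h$ from Lemma 3(a) with $\rho=\sqrt p$, so that $\Lambda=2\sqrt p$ and $v=p^{1-\alpha/2}$. Let $Z$ have independent random signs as coordinates, and take $\Gamma=I$ and $g=\zeta=0$. With $p_1=\lfloor p/2\rfloor$ and $\tau=c\sqrt{v/n}$, put
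$$\beta_j=p^{-1/2}+\tau\sigma_j\mathbf 1\{j>p_1\},\qquad e_j=\frac{\sqrt p}{p_1}V\,\mathbf 1\{j\le p_1\}.$$
Generate $V_i$ by (12) with $a_i=\tau\sum_{j>p_1}\sigma_jZ_{ij}$. Since $p\le n^{1/4}$,
$$p\Lambda\tau=2c\,p^{2-\alpha/4}/\sqrt n\le2c\,p^{-\alpha/4}\to0.$$
Thus $\|a\|_\infty\le1/\Lambda$, and the second term of (13) tends to zero for neighbouring sign vectors.

For large $n$ we have $|e_j|\le3$, $\|\beta\|\le2$ and $E(ee^T|Z,U)\preceq5I$, so the conditions hold. Also $e^T\beta=V$, which gives
$$Y_i-p^{-1/2}\sum_jZ_{ij}=a_i+V_i+\varepsilon_i.$$
The first-stage sums are again known functions of the design and $\widetilde{\mathbf Z}^TV$. The bound (13) is $Cc+o(1)$. For small $c$, Assouad's lemma gives error at least $\tau\sqrt{p/16}$ with probability at least $1/8$. □
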